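# THINNING INSTEAD OF REJECTING: THE ENTROPY COST OF BUDGETED MASK GENERATION IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In model-heterogeneous federated learning, every client needs a submodel that fits its budget. FedMAP draws one by applying the same probabilistic mask repeatedly until few enough parameters survive. This *thinning* was proposed as a fast substitute for rejection sampling, which at each mask size has maximum entropy for its marginals. We ask what the substitution costs. If thinning keeps exactly $k$ parameters and removes $n$, its worst-case KL divergence from the nearest rejection sampler has order $\min\{\sqrt k,\log n\}$. Both leading constants are determined: the cost is $(\frac18+o(1))\log n$ when $k\gg\log^2n$, and $(0.903\ldots+o(1))\sqrt k$ when $1\ll k\ll\log^2n$. FedMAP's own routine may finish below the budget. At any fixed budget fraction, its worst-case cost given the mask size is $\Theta(\log d)$ for a model with $d$ parameters. The results also determine the worst-case entropy deficit of weighted sampling without replacement, or Gumbel top-$n$ sampling, with no assumption on the weights.

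## 1 INTRODUCTION

Federated learning (FL) trains one model on many devices, and the weaker devices often cannot hold all of it. They are therefore given submodels, which may be fixed (Diao et al., 2021) or may roll through the network (Alam et al., 2022). FedMAP (Anonymous) instead learns a vector $p\in(0,1)^d$ of retention probabilities and generates a random submodel for any budget $k$.

The direct way to enforce the budget is to redraw a $\mathrm{Bern}(p)$ mask until it has at most $k$ ones. This can take very long. FedMAP's Algorithm 2 therefore keeps an oversized mask and thins it again with the same $p$, until it fits.

The two procedures treat dependence differently. Given the mask size, rejection sampling is as random as its marginals permit. Under thinning, all coordinates share a random stopping time, and they respond to it at different rates. Training can adjust $p$ to obtain the desired marginals, but it has no separate control over this dependence. This raises the question:

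> *How far can a thinned mask be from every rejection sampler?*

A mask can carry entropy of order $d$. We show that thinning loses at most about $\frac18\log d$ of it, and that this much can be lost.

**Contribution.**

- We determine the worst-case cost of thinning to an exact budget. The order holds for all $k,n\ge2$, and the constant is sharp on both sides of a transition at $k\asymp\log^2n$.
- We prove a tight $\Theta(\log d)$ bound, given the mask size, for FedMAP's routine at any fixed budget fraction.
- We show that the dependence can affect the training objective. With identical marginals, an expected least-squares loss can be $(\frac14-o(1))\log n$ times larger under thinning than under rejection.

## 2 RELATED WORKS

**Probabilistic masks in FL.** Isik et al. (2023) learn independent Bernoulli masks with no hard budget. Deng et al. (2025) analyze submodel training with independent Bernoulli masks. FedMAP adds hard budgets through thinning, but does not compare the resulting law with rejection sampling.

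**Successive and rejective sampling.** In survey sampling, a Bernoulli sample conditioned on its size is called *rejective* (Hájek, 1964; 1981). It maximizes entropy given its marginals (Chen et al., 1994). The coordinates removed by exact-budget thinning form a *successive* sample (Rosén, 1972), known in machine learning as a Gumbel top-$n$ sample (Kool et al., 2019).

The closest earlier result is due to Berger (1998), who gives asymptotic conditions under which the divergence of successive from rejective sampling tends to zero. On that basis, successive sampling is listed among the high-entropy designs (Boistard et al., 2017). Yu (2012) compares the two designs for arbitrary weights, but at the level of marginals. Alexander (1989) shows that successive sampling can have positive correlations, and Ben-Hamou et al. (2018) prove concentration inequalities for it. We know of no earlier sharp bound on the divergence between the full laws that is uniform in the weights.

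**Borrowed tools.** Exponential lifetimes are a classical representation of successive sampling (Gordon, 1983). Leave-one-out thresholds are used in priority sampling (Duffield et al., 2007). Our constant $0.903\ldots$ is the cumulative residual entropy (Rao et al., 2004) of the standard normal law.

## 3 PRELIMINARY AND THEORETICAL ANALYSIS ON MASK GENERATION

We identify masks with subsets of $[d]$ and write $d=k+n$ with $k,n\ge1$. Logarithms are natural, $H$ is Shannon entropy, and $c,C$ denote positive absolute constants unless defined otherwise.

**Thinning.** Let $X_j$ be independent exponential lifetimes with rates $\lambda_j=-\log p_j$. Put
$$S_t=\{j:X_j>t\},\qquad \pi_j(t)=p_j^t .$$
Then $S_0,S_1,\dots$ has the law of FedMAP's sequence of candidate masks. We study two outputs.

- **FedMAP's mask** is $\hat M=S_T$, where $T$ is the first integer with $|S_T|\le k$. Its law is $\hat P_p$.
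- **The exact-budget mask** $M$ consists of the $k$ longest-lived coordinates. Its law is $P_p$. It results from interrupting the last round as soon as the budget is met.

**Rejection.** For $q\in(0,1)^d$, let $B_q$ be the product Bernoulli law and let $R_{q,m}=B_q(\,\cdot\mid |S|=m)$. A rejection sampler conditioned on returning size $m$ has law $R_{q,m}$. For a law $\nu$ on $m$-sets, define its *gap* by
$$\Delta(\nu)=\inf_q \mathrm{KL}(\nu\,\|\,R_{q,m})=H_{\max}(\nu)-H(\nu). \tag{1}$$
Here $H_{\max}(\nu)$ is the largest entropy of a law on $m$-sets with the marginals of $\nu$. The equality is the usual maximum-entropy duality. The vector $q$ need not equal $p$.

If the size is random, define $\Delta(\nu)=\sum_m\nu(|S|=m)\,\Delta(\nu(\cdot\mid|S|=m))$. Every rejection sampler has gap zero.

**Case study: Uniform probabilities.** Take $p_j=1/2$ and $k=d/2$. Then $|\hat M|$ is near $d/2$ or near $d/4$, each with probability about $1/2$. By Newton's inequalities, any rejection sampler gives exponentially small probability to one of these two ranges. Its unconditional divergence from $\hat P_p$ is therefore $\Omega(d)$. Yet $\hat M$ is uniform given its size. Conditioning on size thus separates unused budget from dependence among the retained parameters.

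With $\Phi$ the standard normal distribution function, put
$$G(k,n)=\sup_p\Delta(P_p),\qquad c_*=-\int_{\mathbb R}\Phi\log\Phi=0.903\ldots,\qquad b=\min\Big\{c_*\sqrt k,\ \tfrac18\log n\Big\}.$$

**Theorem 3.1 (Exact budget).**

(a) For all $k,n\ge1$, we have $G(k,n)\le b+C\log^2(2+b)$.

(b) For all $k,n\ge2$, we have $G(k,n)\ge c\,b$.

(c) If $k,n\to\infty$ and $k/\log^2n$ tends to $0$ or to $\infty$, then $G(k,n)/b\to1$.

**Theorem 3.2 (FedMAP's routine).** For all $k,n\ge1$,
$$G(k,n)\le\sup_p\Delta(\hat P_p)\le C\log d .$$
In particular, the supremum is $\Theta(\log d)$ when $k=\lfloor\gamma d\rfloor$ for a fixed $\gamma\in(0,1)$.

**Corollary 3.3.**

(i) Let $\nu$ be any law on $k$-sets with marginals in $(0,1)$. Some $P_p$ has the same marginals and entropy at least $H(\nu)-G(k,n)$.

(ii) Let $n\to\infty$ and $k/\log^2n\to\infty$. There are $p$, model weights $x$ and a least-squares loss $F$ with
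$$\mathbb E_{P_p}F(x\odot M)\ge\big(\tfrac14-o(1)\big)\log n\cdot\mathbb E_{R}F(x\odot M)>0,$$
where $R$ is the rejective law with the marginals of $P_p$.

**Remark 3.4.** The gap is unchanged by taking complements. The complement of $M$ is a sample of size $n$, drawn without replacement with weights $\lambda_j$. Theorem 3.1 therefore applies to Gumbel top-$n$ sampling with arbitrary logits. Its entropy deficit is at most $\frac18\log n+O((\log\log n)^2)$ as $n\to\infty$, however large the population is.

## 4 AN APPROACH THROUGH LEAVE-ONE-OUT THRESHOLDS

**Solution Overview.** We reduce the gap to a sum of one-dimensional entropies. After a change of clock, the thresholds in these entropies are nearly Gaussian. A layer decomposition then gives $c_*\sqrt k$, and the Gaussian log-Sobolev inequality gives $\frac18\log n$.

### 4.1 REDUCTION TO ONE DIMENSION

For $W\ge0$, let
$$\operatorname{Ent}W=\mathbb E[W\log W]-\mathbb EW\log\mathbb EW=\inf_{a>0}\mathbb E\Psi(W,a),\qquad \Psi(w,a)=w\log\frac wa-w+a\ge0 .$$
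The infimum is attained at $a=\mathbb EW$ when this is positive. Let $\tau_j$ be the $k$-th largest of $(X_i)_{i\ne j}$.

**Proposition 4.1.** We have $\Delta(P_p)\le J+C$, where
$$J=\sum_j\Big[\operatorname{Ent}\pi_j(\tau_j)+\operatorname{Ent}\big(1-\pi_j(\tau_j)\big)\Big].$$

The proof is in Appendix A.

### 4.2 THE EXPECTED-SIZE CLOCK

Replace $t$ by $y=\mu(t)=\sum_j\pi_j(t)$. Write $f_j(y)=\pi_j(t)$, with $f_j(0)=0$. The variables $U_j=\mu(X_j)$ are independent with distribution functions $f_j$, and $\sum_jf_j'=1$.

The count $N(y)=\#\{j:U_j<y\}=|S_t|$ has mean $y$ and variance $V(y)=\sum_jf_j(1-f_j)$. Put $u_j=-\log f_j=\lambda_jt$ and $D=\sum_ju_jf_j$. Direct differentiation and $u\ge1-e^{-u}$ give
$$|V'|\le1,\qquad D\ge V,\qquad \frac{dy}{d\log t}=-D,\qquad f_j'=\frac{u_jf_j}{D}. \tag{2}$$

Let $L=L(n)>2$ solve $e^L=4nL^2$, so that $L=\log n+O(\log\log(n+2))$.

**Proposition 4.2.** If $d-y\le2n$ and $V(y)\ge1$, then
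$$\sum_{j:u_j>L}u_j^2f_j\le1,\qquad \sum_j\frac{f_j'^2}{f_j}\le\frac{L/4+2}{V},\qquad \sum_j\frac{f_j'^2}{1-f_j}\le\frac1V .$$
With $L(d)$ in place of $L(n)$, the condition $d-y\le 2n$ can be dropped.

*Proof.* Since $\sum_j(1-f_j)=d-y$, at most $4n$ indices have $u_j>L$. Each contributes at most $L^2e^{-L}$, which gives the first bound. With $L(d)$, use instead that there are only $d$ indices.

The second bound follows the usual proof of Kantorovich's inequality. The expression $(L+1)u-L(1-e^{-u})$ is nonnegative for $u\ge0$. It is at least $u^2$ on $[0,L]$, because $1-e^{-u}\le\min\{u,1\}$. Hence $\sum_ju_j^2f_j\le(L+1)D-LV+1$. With $a=V/D\le1$,
$$V\sum_j f_j'^2/f_j\le La(1-a)+a+1/V\le L/4+2 .$$

Finally, $u_jf_j/(1-f_j)\le1$, so the third sum is at most $1/D$. ∎

### 4.3 CERTIFYING A LARGE GAP

**Proposition 4.3.** Let $A_1,\dots,A_r\subset[d]$ be disjoint and nonempty, and put $W_i=|M\cap A_i|$. Then
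$$\Delta(P_p)\ge\sum_i\operatorname{Ent}W_i-(r+1)\log(4k+2).$$

*Proof.* Multiplying all odds $q_j/(1-q_j)$ by one constant leaves $R_{q,k}$ unchanged, so assume $\sum_jq_j=k$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). With Markov's inequality, this gives $B_q(|S|=k)\ge1/(4k+2)$.

Put $a_i=\sum_{j\in A_i}q_j$. Independence under $B_q$ and the Chernoff bound give
$$R_{q,k}(W=w)\le(4k+2)\exp\Big(-\sum_i\Psi(w_i,a_i)\Big).$$
Now apply data processing to the vector $W$, whose entropy is at most $r\log(k+1)$. ∎

## 5 WORST-CASE PROBABILISTIC MASKS

Both constructions use a *core* of parameters with a fixed retention probability. They add many *rare* parameters, which fill the places that the core happens to leave empty.

**Large budgets.** Fix $u>0$ and put $\rho=uk/\log n$. The core has $\lfloor(k-\rho)e^u\rfloor$ coordinates with $p_j=e^{-u}$. The remaining set $A$ has $p_j=\rho/|A|$. The two groups lose members at the same total rate, so $A$ absorbs half of the core's fluctuation. When $u$ is small, the count in $A$ then has a variance-to-mean ratio of at least about $\frac14\log n$.

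**Small budgets.** Fix $u,a,s>0$, an integer $r\ge2$, and $\eta\in(0,1)$. The core has $\lfloor(k-a\sqrt k)e^u\rfloor$ coordinates with $p_j=e^{-u}$. For $i\le r$, put $\beta_i=\eta^{r+1-i}$. Group $A_i$ has $\lfloor s\sqrt k\,n^{\beta_i}\rfloor$ coordinates with $p_j=n^{-\beta_i}$. When $\eta$ is small, these groups fill the vacancies one after another, in layers of size $s\sqrt k$.

Appendix C proves that these families attain the two constants.

## 6 CONCLUSION

Thinning to an exact budget can realize any interior marginals with nearly maximum entropy. Its worst-case deficit has order $\min\{\sqrt k,\log n\}$, with constants $0.903\ldots$ and $1/8$ in the two regimes. Given its output size, FedMAP's routine also loses only logarithmically. We have not determined the leading constant when $k\asymp\log^2n$, or the leading constant for FedMAP's routine.

## REFERENCES

- S. Alam, L. Liu, M. Yan, M. Zhang. FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction. *NeurIPS*, 2022.
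- K. S. Alexander. A counterexample to a correlation inequality in finite sampling. *Ann. Statist.* 17, 1989.
- Anonymous. One training fits all: Addressing model-heterogeneity federated learning via architecture probing. Manuscript under review.
- A. Ben-Hamou, Y. Peres, J. Salez. Weighted sampling without replacement. *Braz. J. Probab. Stat.* 32, 2018.
- Y. G. Berger. Rate of convergence to normal distribution for the Horvitz–Thompson estimator. *J. Statist. Plann. Inference* 67, 1998.
- Q. Berthet et al. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- S. Bobkov, M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inf. Theory* 57, 2011.
- H. Boistard, H. P. Lopuhaä, A. Ruiz-Gazen. Functional central limit theorems for single-stage sampling designs. *Ann. Statist.* 45, 2017.
- X.-H. Chen, A. P. Dempster, J. S. Liu. Weighted finite population sampling to maximize entropy. *Biometrika* 81, 1994.
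- J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1964.
- Y. Deng, F. Qiao, M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132, 2025.
- E. Diao, J. Ding, V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. *ICLR*, 2021.
- N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54, 2007.
- L. Gordon. Successive sampling in large finite populations. *Ann. Statist.* 11, 1983.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
- J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1964.
- J. Hájek. *Sampling from a Finite Population*. Dekker, 1981.
- B. Isik, F. Pase, D. Gündüz, T. Weissman, M. Zorzi. Sparse random networks for communication-efficient federated learning. *ICLR*, 2023.
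- W. Kool, H. van Hoof, M. Welling. Stochastic beams and where to find them. *ICML*, 2019.
- M. Rao, Y. Chen, B. C. Vemuri, F. Wang. Cumulative residual entropy: A new measure of information. *IEEE Trans. Inf. Theory* 50, 2004.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- B. Rosén. Asymptotic theory for successive sampling with varying probabilities without replacement, I. *Ann. Math. Statist.* 43, 1972.
- Y. Yu. On the inclusion probabilities in some unequal probability sampling plans without replacement. *Bernoulli* 18, 2012.

## A PROOF OF PROPOSITION 4.1

We have $j\in M$ exactly when $X_j>\tau_j$, and $X_j$ is independent of $\tau_j$. So the marginals of $M$ are $\bar\pi_j=\mathbb E\pi_j(\tau_j)$. Put $\bar V=\sum_j\bar\pi_j(1-\bar\pi_j)$, and let $h$ be binary entropy. The Berry–Esseen theorem gives $B_{\bar\pi}(|S|=k)\le C(1+\bar V)^{-1/2}$. Hence
$$\mathrm{KL}(P_p\|R_{\bar\pi,k})\le-H(M)+\sum_jh(\bar\pi_j)-\tfrac12\log(1+\bar V)+C. \tag{3}$$

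**An identity for $H(M)$.** Let $\tau>\tau'$ be the $k$-th and $(k+1)$-th largest lifetimes, and put $\Lambda_S=\sum_{j\in S}\lambda_j$. Then $\tau_j=\tau'$ for $j\in M$, and $\tau_j=\tau$ otherwise. By memorylessness, $\Lambda_M(\tau-\tau')$ is a standard exponential variable. Therefore
$$-\mathbb E\log B_{\pi(\tau)}(M)=1+\sum_j\mathbb Eh(\pi_j(\tau_j)).$$
The joint density of $(M,\tau)$ at $(S,t)$ is $\Lambda_SB_{\pi(t)}(S)$. Let $\mathsf h_S$ be the differential entropy of $\Lambda_S\tau$ given $M=S$. It follows that
$$-H(M)=-1-\sum_j\mathbb Eh(\pi_j(\tau_j))+\mathbb E\,\mathsf h_M. \tag{4}$$

**Bounding $\mathsf h_S$.** Put $\rho_S(t)=\sum_{j\notin S}\pi_j(t)$. We claim that
$$\mathsf h_S\le\tfrac12\log\big(1+\mathbb E[\rho_S(\tau)\mid M=S]\big)+C. \tag{5}$$
Fix $S$ and rescale time so that $\Lambda_S=1$. The conditional density $g$ of $\tau$ satisfies
$$(\log g)'=r-1,\qquad r(t)=\sum_{j\notin S}\frac{\lambda_j\pi_j(t)}{1-\pi_j(t)} .$$
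The function $r$ is convex and decreases from $\infty$ to $0$. So $g$ is log-concave, with mode $t_*$ given by $r(t_*)=1$.

For $0<s<t_*$, convexity gives $r(t_*+s)+r(t_*-s)\ge2$. Integrating gives $g(t_*+s)\ge g(t_*-s)$. Thus the median $t_0$ is at least $t_*$, and $r(t_0)\le1$.

Put $\rho_0=\rho_S(t_0)$. Since $\rho_S$ decreases, $\rho_0\le2\mathbb E[\rho_S(\tau)\mid M=S]$. By Cauchy–Schwarz,
$$r^2\le\rho_S\sum_{j\notin S}\frac{\lambda_j^2\pi_j}{(1-\pi_j)^2}=-\rho_S\,r' .$$
So $(1/r)'\ge1/\rho_0$ beyond $t_0$, which gives $1-r(t_0+s)\ge s/(\rho_0+s)$. Consequently,
$$\frac12=\int_0^\infty g(t_0+s)\,ds\le g(t_0)\int_0^\infty e^{-s^2/(2\rho_0+2s)}\,ds\le Cg(t_0)\sqrt{1+\rho_0}.$$
A log-concave density $g$ on $\mathbb R$ has entropy at most $1-\log\max g$ (Bobkov and Madiman, 2011). This proves (5).

**Conclusion.** By independence and concavity,
$$\mathbb E\rho_M(\tau)=\sum_j\mathbb E\big[(1-\pi_j(\tau_j))\pi_j(\tau_j)\big]\le\bar V .$$
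Jensen's inequality and (5) give $\mathbb E\,\mathsf h_M\le\frac12\log(1+\bar V)+C$. Insert this into (4), and then into (3). The logarithms cancel, leaving
$$\sum_j\big[h(\bar\pi_j)-\mathbb Eh(\pi_j(\tau_j))\big]+C=J+C.\qquad∎$$

## B PROOF OF THEOREM 3.1(a)

Write $\psi(x)=-x\log x$.

**Lemma B.1.** Let $f\ge0$ be increasing and absolutely continuous on a compact interval, in which $Y$ and $Y'$ take values.

(i) $\operatorname{Ent}f(Y)\le\int f'(y)\,\psi(\mathbb P(Y>y))\,dy$.

(ii) If $\bar Y$ is $Y$ clipped to a subinterval $[\alpha,\beta]$, then
$$\operatorname{Ent}f(Y)\le\operatorname{Ent}f(\bar Y)+\int_{y>\beta}f'(y)\,\psi(\mathbb P(Y>y))\,dy+\mathbb E[f(\beta)-f(Y);\,Y<\alpha].$$

(iii) Suppose $f>0$, and let $a$ and $\ell$ be the oscillations of $f$ and $\log f$. If the distribution functions of $Y$ and $Y'$ differ by at most $\delta\in(0,1]$, then
$$\operatorname{Ent}f(Y)\le\operatorname{Ent}f(Y')+\delta a\min\{\ell,\,3+\log(1/\delta)\}.$$

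The reflected statements hold for decreasing $f$.

*Proof.* The formula $\operatorname{Ent}W=\sup\{\mathbb E[Wg]:\mathbb Ee^g\le1\}$ shows that $\operatorname{Ent}$ is sublinear. Also $\operatorname{Ent}\mathbf 1_A=\psi(\mathbb P(A))$. Writing $f(Y)=\min f+\int f'(y)\mathbf 1_{Y>y}\,dy$ proves (i).

For (ii), split off the layers above $\beta$ in the same way. What remains is $f(\min\{Y,\beta\})$. Bound its entropy using $\Psi(\cdot,m)$ with $m=\mathbb Ef(\bar Y)$. On $\{Y<\alpha\}$, use $\Psi(w,m)\le m-w$ for $w\le m$.

For (iii), integration by parts gives, for every $z>0$,
$$\operatorname{Ent}f(Y)\le\mathbb E\Psi(f(Y'),z)+\delta\int_{\min f}^{\max f}|\log(w/z)|\,dw .$$
Put $m=\mathbb Ef(Y')$. The choice $z=m$ gives the error $\delta a\ell$. With $z=m+\delta a$, the first term exceeds $\operatorname{Ent}f(Y')$ by $\Psi(m,z)\le\delta a$. The integral below $z$ is at most $\Psi(\min f,z)\le2a$, and the integral above $z$ is at most $a\log(1/\delta)$. ∎

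Put $\sigma^2=V(k)\le\min\{k,n\}$ and $Y_j=\mu(\tau_j)$. Then
$$J=\sum_j\big[\operatorname{Ent}f_j(Y_j)+\operatorname{Ent}(1-f_j(Y_j))\big].$$

**Step 1: Tails.** The variable $Y_j$ is the $k$-th smallest of $(U_i)_{i\neq j}$, so
$$\mathbb P(N(y)\le k-1)\le\mathbb P(Y_j>y)\le\mathbb P(N(y)\le k). \tag{6}$$
Bernstein's inequality and $V(k\pm x)\le\sigma^2+x$ show that both $\mathbb P(Y_j>k+x)$ and $\mathbb P(Y_j\le k-x)$ are at most
$$\varepsilon(x)=\exp\big(-x^2/(2\sigma^2+3x)\big).$$
Both $\psi(a)$ and $\psi(1-a)$ are at most $\sqrt a$. Since $\sum_jf_j'=1$, Lemma B.1(i) gives $J\le4\int_0^\infty\sqrt{\varepsilon}\le C(1+\sigma)$. We may therefore assume that $\sigma$ exceeds a large absolute constant.

Let $w=\sigma\log\sigma$ and $I=[k-w,k+w]$. On $I$ we have $V\ge\sigma^2-w\ge\sigma^2/2$ and $d-y\le2n$. By Lemma B.1(ii), replacing every $Y_j$ by its clipping $\bar Y_j$ to $I$ costs at most
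$$C\Big(w\,\varepsilon(w)+\int_w^\infty\sqrt{\varepsilon(x)}\,dx\Big)=O(1).$$

**Step 2: Gaussian comparison.** Let $Y'$ be $k+\sigma Z$ clipped to $I$, where $Z$ is standard normal. For $y\in I$, Berry–Esseen and (6) give
$$\mathbb P(Y_j>y)=\Phi\big((k-y)/\sqrt{V(y)}\big)+O(1/\sigma).$$
Put $z=(k-y)/\sigma$. Since $|V(y)-\sigma^2|\le\sigma|z|$, replacing $V(y)$ by $\sigma^2$ changes this by $O(z^2e^{-z^2/8}/\sigma)$. So Lemma B.1(iii) applies on $I$ to $\bar Y_j$ and $Y'$, with $\delta=C/\sigma$. The oscillations of the $f_j$ on $I$ sum to $2w$. The total comparison error is therefore $O(\log^2\sigma)$.

When $\sigma\ge L^2$, the error is in fact $O(1)$. By (2), $\log t$ varies over $I$ by at most $\omega=4\log\sigma/\sigma$. There are three kinds of terms.

- Each $\log(1-f_j)$ oscillates by at most $\omega$, since its derivative in $\log t$ is $u_j/(e^{u_j}-1)\le1$.
- If $\min_Iu_j\le L$, then $\log f_j$ oscillates by at most $2L\omega$.
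- The remaining $f_j$ have total oscillation at most $1$, by Proposition 4.2 at $y=k+w$.

The first two kinds cost $O(\delta wL\omega)=O(1)$. The third costs at most $\delta(3+\log(1/\delta))=O(1)$.

**Step 3: Two bounds for the Gaussian.** Lemma B.1(i) gives
$$\sum_j\operatorname{Ent}f_j(Y')\le\int_{\mathbb R}\psi\big(\Phi((k-y)/\sigma)\big)\,dy=c_*\sigma .$$
The Gaussian log-Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}g(Z)\le\frac12\mathbb E[g'(Z)^2/g(Z)]$ for positive Lipschitz $g$. With Proposition 4.2, it gives
$$\sum_j\operatorname{Ent}f_j(Y')\le\frac{\sigma^2}{\sigma^2-w}\Big(\frac L8+1\Big),\qquad \sum_j\operatorname{Ent}(1-f_j(Y'))\le1 .$$

Combining the three steps,
$$J\le\min\Big\{c_*\sigma,\ \frac L8+\frac{CL\log\sigma}{\sigma}\Big\}+C\log^2\min\{\sigma,L^2\}+C .$$
If $c_*\sigma\ge L/8$, then $L\log\sigma/\sigma=O(\log L)$. Hence in all cases $J\le b'+C\log^2(2+b')$, where $b'=\min\{c_*\sigma,L/8\}$. Finally, $b'\le b+C\log(2+b)$, and Proposition 4.1 completes the proof. ∎

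## C PROOFS OF THEOREM 3.1(b), (c) AND COROLLARY 3.3

**Padding.** A finite concave function on a polytope is lower semicontinuous (Rockafellar, 1970, Theorem 10.2). The maximum entropy is concave in the marginals. So by (1), $\Delta$ is lower semicontinuous on the laws on $k$-sets. Adding a coordinate with $p_j\to1$ or $p_j\to0$ now shows that $G$ is nondecreasing in both $k$ and $n$.

**Passing to limits.** If nonnegative $Z_n$ converge in law to a square-integrable $Z$, then
$$\liminf\operatorname{Ent}Z_n\ge\operatorname{Ent}Z. \tag{7}$$
Indeed, pass to a subsequence on which $\mathbb EZ_n$ converges in $[0,\infty]$. Then apply Skorokhod's representation and Fatou's lemma to $\Psi(Z_n,\mathbb EZ_n)\ge0$.

**Large budgets.** Suppose $k/\log^2n\to\infty$. By padding, assume $k\le\log^3n$. Use the first construction of Section 5. The rate in $A$ is $(1+o(1))\log n=o(\sqrt k)$, and $\sqrt k\ll\rho\ll k$.

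Write the core count at time $1$ as $k-\rho+\sqrt k\,\xi_n$. Then $\xi_n$ converges in law to $\mathcal N(0,1-e^{-u})$.

Fix $x$ and let $t=1-x/\sqrt k$. Moving from time $1$ to time $t$ changes each group's expected count by $(ux+o(1))\sqrt k$. The core's increment and the count in $A$ both have variance $o(k)$. Thus
$$|S_t|=k+\sqrt k\,(\xi_n+2ux+o_{\mathbb P}(1)),\qquad |S_t\cap A|=\rho+\sqrt k\,(ux+o_{\mathbb P}(1)).$$
The counts are monotone in $x$, so these relations hold locally uniformly. Evaluate them at a time when $|S_t|=k$. For $W=|M\cap A|$, we find that $(W-\rho)/\sqrt k$ converges in law to $\mathcal N(0,(1-e^{-u})/4)$.

Write $\mathbb EW=\rho+\sqrt k\,z_n$, and pass to a subsequence with $z_n\to z\in[-\infty,\infty]$. For $x_n\to x$,
$$\frac\rho k\,\Psi\big(\rho+\sqrt k\,x_n,\ \rho+\sqrt k\,z_n\big)\to\frac{(x-z)^2}2 .$$
For finite $z$ this is Taylor's formula. For infinite $z$ it follows because $\Psi(w,a)$ increases as $a$ moves away from $w$. The same argument applies to $(w-a)^2/a$, with twice the limit. Fatou's lemma now gives
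$$\liminf\frac{\operatorname{Ent}W}{\log n}\ge\frac{1-e^{-u}}{8u},\qquad \liminf\frac{\operatorname{Var}W}{\mathbb EW\cdot\log n}\ge\frac{1-e^{-u}}{4u}. \tag{8}$$
The error in Proposition 4.3 is $O(\log\log n)$. Letting $u\to0$ proves $\liminf G/\log n\ge1/8$.

**Small budgets.** Suppose $k\to\infty$ and $k/\log^2n\to0$. Use the second construction. For large $n$ it has more than $k$ and at most $o(n)$ coordinates, so padding applies.

Write the core count at time $1$ as $k-\sqrt k\,\xi_n$. Then $\xi_n$ converges in law to $\xi\sim\mathcal N(a,1-e^{-u})$. At $t=1-x/\log n$, the core count has changed by $O_{\mathbb P}(k/\log n)=o_{\mathbb P}(\sqrt k)$. Also, locally uniformly in $x$,
$$|S_t\cap A_i|=\sqrt k\,(se^{\beta_ix}+o_{\mathbb P}(1)).$$

For $w>0$, define $g_i(w)=se^{\beta_ix}$, where $x$ solves $\sum_ise^{\beta_ix}=w$. For $w\le0$, put $g_i(w)=0$. By monotonicity of the counts, $W_i/\sqrt k$ converges in law to $g_i(\xi)$. Proposition 4.3 and (7) give
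$$\liminf G/\sqrt k\ge\sum_{i<r}\operatorname{Ent}g_i(\xi).$$

Now let $\eta\to0$. Since $g_i/s=(g_{i+1}/s)^\eta$, every limit point satisfies $g_i\le s$ for $i<r$, with equality whenever $g_{i+1}>0$. Together with $\sum_ig_i=w_+$, this forces
$$g_i(w)\to\min\{s,(w-(i-1)s)_+\}\qquad(i<r).$$

Write this limit, evaluated at $\xi$, as $s\zeta_i$. Then $\mathbb E\zeta_i=\mathbb P(\xi>w_i)$ for some $w_i\in[(i-1)s,is]$. Moreover,
$$\operatorname{Ent}(s\zeta_i)\ge s\,\psi(\mathbb E\zeta_i)-s\,\mathbb P(0<\zeta_i<1),$$
and the events $\{0<\zeta_i<1\}$ are disjoint. By (7),
$$\liminf G/\sqrt k\ge s\sum_{i<r}\psi(\mathbb P(\xi>w_i))-s .$$
Let $r\to\infty$, then $s\to0$, then $a,u\to\infty$. The right side tends to $c_*$. Together with part (a), the two constructions prove part (c).

**All budgets.** By the small-budget result, there are $k_0,\epsilon_0>0$ such that $G(k,n)\ge\sqrt k/2$ whenever $k_0\le k\le\epsilon_0\log^2n$. Put $k'=\min\{k,\lfloor\epsilon_0\log^2n\rfloor\}$. If $k'\ge k_0$, padding proves (b). Otherwise $b$ is bounded, and it suffices to show $G(2,2)>0$.

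Take rates $\lambda_1=\lambda_2\ne\lambda_3=\lambda_4$ with sum $1$, and put $\alpha_i=1/(1-\lambda_i)$. The pair $\{i,j\}$ is removed with probability $P_{ij}=\lambda_i\lambda_j(\alpha_i+\alpha_j)$. Every rejective law, and every limit of such laws, satisfies $P_{12}P_{34}=P_{13}P_{24}$. Here that would require $4\alpha_1\alpha_3=(\alpha_1+\alpha_3)^2$, which fails. By Pinsker's inequality, the gap is positive. ∎

**Proof of Corollary 3.3.** For (i), we use the standard duality for perturbed maximizers (see Berthet et al., 2020). Let $\bar\pi$ be the marginals of $\nu$, and let $E_j$ be independent standard exponential variables. Consider
$$\vartheta\mapsto\mathbb E\max_{|S|=k}\sum_{j\in S}(\vartheta_j+\log E_j)-\langle\vartheta,\bar\pi\rangle .$$
This function is differentiable and unchanged by constant shifts of $\vartheta$. It is coercive on $\sum_j\vartheta_j=0$, because $\bar\pi$ lies in the relative interior of the convex hull of the $k$-sets. Its gradient therefore vanishes somewhere. At that point, the rates $\lambda_j=e^{-\vartheta_j}$ give marginals $\bar\pi$. Now apply (1).

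For (ii), take the large-budget construction, with $x=\mathbf 1$ and $F(v)=(\sum_{j\in A}v_j-\mathbb EW)^2$. The expected loss under thinning is $\operatorname{Var}W$. Rejective laws have nonpositive pairwise correlations (Chen et al., 1994), so the expected loss under $R$ is at most $\mathbb EW$. Apply (8) and let $u\to0$. Padding changes $\operatorname{Var}W/\mathbb EW$ arbitrarily little. ∎

## D PROOF OF THEOREM 3.2

As $\epsilon\to0$, the law $\hat P_{p^\epsilon}$ tends to $P_p$. The lower bound follows from lower semicontinuity.

For the upper bound, let $L=L(d)=O(\log d)$, $K=|\hat M|$ and $Y=\mu(T)$. Extend each $f_j$ by constants outside $[0,d]$. Put
$$v=1+V,\qquad \theta(y)=\int_0^yv^{-1/2}.$$

**Step 1: The size nearly determines the time.** For $y\in[0,d]$ and $x\ge1$,
$$\mathbb P\big(|\theta(N(y))-\theta(y)|\ge x\big)\le Ce^{-cx}. \tag{9}$$
Indeed, $v\ge1$ is 1-Lipschitz. So the event forces $|N(y)-y|$ to be at least $x\sqrt{v(y)/2}$ or at least $\max\{x,v(y)/2\}$. Bernstein's inequality bounds both cases.

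Let $\Gamma=\{\mu(0),\mu(1),\dots\}$, so that $Y$ is the largest point of $\Gamma$ with $N(Y)\le k$. Put $y_\pm=\theta^{-1}(\theta(k)\pm x)$. If $y_->0$, let $y_0$ be the largest point of $\Gamma$ not exceeding $y_-$.

Suppose the event in (9) fails at each of $y_-,y_+,y_0$ that is defined and lies in $[0,d]$. Then $Y<y_+$, and $Y\ge y_0$ when $y_0$ is defined. Two cases remain.

- If $Y=y_0$, then $|\theta(Y)-\theta(K)|<x$.
- Otherwise $y_-<Y<y_+$, and monotonicity of $N$ gives $\theta(k)-2x\le\theta(K)\le\theta(k)$.

Therefore
$$\mathbb P\big(|\theta(Y)-\theta(K)|>3x\big)\le Ce^{-cx}. \tag{10}$$

**Step 2: A reference law for each size.** Define a metric by
$$\operatorname{dist}(q,q')^2=\sum_j\Big[\big(\sqrt{q_j}-\sqrt{q_j'}\big)^2+\big(\sqrt{1-q_j}-\sqrt{1-q'_j}\big)^2\Big].$$
Its square is convex and at most $2\|q-q'\|_1$.

Consider an interval of $\theta$-length one. If $V\ge1$ throughout, Proposition 4.2 shows that $f=(f_j)$ moves a distance at most $C\sqrt L$. Otherwise $\sqrt v\le2$ throughout, because $|d\sqrt v/d\theta|\le1/2$. The interval then has $y$-length at most $2$, and $f$ moves at most $2$. Hence
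$$\operatorname{dist}(f(y),f(y'))\le C\sqrt L\,\big(1+|\theta(y)-\theta(y')|\big). \tag{11}$$

Let $\zeta$ have density $\frac32(1+|x|)^{-4}$, and define
$$q^m=\mathbb Ef\big(\theta^{-1}(\theta(m)+\zeta)\big).$$
Put $z=|\theta(y)-\theta(m)|$. By monotonicity, both $f_j(y)/q_j^m$ and $(1-f_j(y))/(1-q^m_j)$ are at most $2(1+z)^3$. Taking $y=d$ and $y=0$ shows that $-\log B_{q^m}(S)\le Cd\log d$ for every $S$.

Convexity and (11) give $\operatorname{dist}(f(y),q^m)^2\le CL(1+z)^2$. Using $(a-q)^2/q=(\sqrt a-\sqrt q)^2(1+\sqrt{a/q})^2$, we obtain
$$\chi(y,m):=\log\sum_S\frac{B_{f(y)}(S)^2}{B_{q^m}(S)}\le\sum_j\frac{(f_j(y)-q^m_j)^2}{q^m_j(1-q^m_j)}\le CL(1+z)^5. \tag{12}$$

**Step 3: Removing the stopping time.** Divide $[0,d]$ into $d^4$ cells of length $d^{-3}$. Let $\mathcal E$ be the event that no cell contains two of the $U_j$. Each cell has expected count $d^{-3}$, so $\mathbb P(\mathcal E^c)\le d^{-2}$.

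On $\mathcal E$, some endpoint $\tilde Y$ of the cell containing $Y$ satisfies $\hat M=\{j:U_j<\tilde Y\}$. Off $\mathcal E$, give $\tilde Y$ a dummy value. For every endpoint $y$,
$$\mathbb P(\hat M=S,\ \tilde Y=y)\le B_{f(y)}(S). \tag{13}$$

Both $H(K)$ and $H(\tilde Y)$ are $O(\log d)$. Also $R_{q,m}\ge B_q$ on $m$-sets, and $H(\hat M)\ge H(\hat M,\tilde Y)-H(\tilde Y)$. Using (13) on $\mathcal E$ and the bound $Cd\log d$ off it,
$$\Delta(\hat P_p)\le-H(\hat M)+H(K)-\mathbb E\log B_{q^K}(\hat M)\le\mathbb E\Big[\log\frac{B_{f(\tilde Y)}(\hat M)}{B_{q^K}(\hat M)};\ \mathcal E\Big]+C\log d .$$

Define
$$\Xi=\mathbf 1_{\mathcal E}\,e^{-\chi(\tilde Y,K)}\,\frac{B_{f(\tilde Y)}(\hat M)}{B_{q^K}(\hat M)} .$$
By (13) and the definition of $\chi$, each value of $(\tilde Y,K)$ contributes at most $1$ to $\mathbb E\Xi$. So $\mathbb E\Xi\le(d^4+1)(d+1)$, and Jensen's inequality gives $\mathbb E[\log\Xi;\mathcal E]\le\log(1+\mathbb E\Xi)\le C\log d$.

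Finally, $|\theta(\tilde Y)-\theta(Y)|\le1$. Combining (10) and (12),
$$\Delta(\hat P_p)\le CL\,\mathbb E\big(2+|\theta(Y)-\theta(K)|\big)^5+C\log d\le C\log d.\qquad∎$$
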